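\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\LF}{\mathrm{LF}}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\labelenumi}{(\alph{enumi})}

\title{Looped-functional conditions of bounded degree are necessary for the
exponential stability of generic polynomial hybrid systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

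\begin{document}
\maketitle

\begin{abstract}
For linear hybrid systems, Briat and Seuret proved that quadratic
looped-functionals express discrete-time quadratic stability without loss. For
polynomial systems, the degree of a Lyapunov function cannot be bounded in terms
of the dimension and the degree of the system. We show that looped-functionals
generically admit such a bound when they may depend on enough samples of the
trajectory, taken over several dwell-time intervals. Consider a system with
$n\ge2$ states, a flow of degree $q\ge2$ and dwell-times in a compact positive
range, together with a compact neighborhood of the origin defined by polynomial
inequalities. Let $\bar q$ bound the degrees of all the data. If the terms of
degree $q$ of the flow satisfy a nondegeneracy condition, which holds for almost
all coefficients, then exponential stability on this set is equivalent to sum of
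squares looped-functional conditions of degree $2n(q-1)+2\bar q$ in the state
variables, multipliers included. This degree does not depend on the decay rate,
the overshoot or the dwell-time range, and its linear growth in $n$ is
unavoidable. Without nondegeneracy, the conditions are still necessary at some
finite degree. The number of samples and the degree in the time variables are
not bounded.

\medskip\noindent
\textit{Keywords:} Looped-functionals, nonlinear sampled-data systems, hybrid
systems, converse theorems, sum of squares.
\end{abstract}

\section{Introduction}

A looped-functional is a function of the current state and of some past and
future values of the state, whose total variation over a time window vanishes by
construction. It need not be positive, and it turns a discrete-time stability
condition into a differential inequality that is affine in the vector field. The
idea is due to Seuret \cite{Seuret}, and it was carried over to impulsive systems
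in \cite{BS12} and to nonlinear sampled-data systems in \cite{PS}. Briat and
Seuret \cite{BS14} showed that nothing is lost in the linear case: the
discrete-time quadratic condition holds if and only if a suitable
looped-functional exists. Its dependence on time may be complicated, but its
degree in the state is always two.

For nonlinear systems, the known converse theorems offer no fixed degree. Peet
and Papachristodoulou \cite{PP} proved that a polynomial vector field which is
exponentially stable on a bounded set has a sum of squares Lyapunov function,
with a degree bound that depends on the decay rate, the overshoot and a Lipschitz
constant. A single-exponential bound, which does not cover the multipliers needed
to verify the decrease of the function, was recently obtained in \cite{ZZG}. The
dimension and the degree of the vector field alone cannot bound the degree of a
Lyapunov function \cite{BR,AP13}. Similarly, the degree of the multipliers in
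Putinar's theorem \cite{Putinar} cannot be bounded independently of the margin of
the inequality to be proved \cite{Scheiderer}.

We prove that, for generic flows, looped-functionals remove both obstructions.
We only enlarge the class of \cite{BS14} by allowing polynomial functionals that
depend on a grid of samples of the trajectory. If the leading terms of the flow
are nondegenerate in the sense of Definition~\ref{def:nd}, then exponential
stability on a compact basic semialgebraic neighborhood of the origin is
equivalent to sum of squares conditions of degree
\[
  D_*=2n(q-1)+2\bar q
\]
in the state variables. Here $n\ge2$ is the number of states, $q\ge2$ is the
degree of the flow, and $\bar q$ bounds the degrees of the flow, of the jump map
and of the inequalities defining the set. Quadratic data thus give $D_*=2n+4$,
however small the stability margin is. What has to grow is the number of samples
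and the degree in the time variables. We also exhibit stable systems with
nondegenerate quadratic flows for which every degree below $n$ fails.

It is classical that a quadratic function decreases over a long enough window
\cite{AeP,GGLW}, and that time derivatives can enrich a simple Lyapunov function
\cite{Butz,AP11}. These facts do not bound the degree of the proof that the
function decreases, which is the difficulty here. Nor can we lower that degree by
introducing new variables for monomials, since the only variables available are
values of the state. Instead, we show that the samples of a generic nonlinear
flow can play the role of such variables, in the spirit of Takens' theorem
\cite{Takens}. The proof borrows the operator approach of \cite{Putinar}, the
notion of flatness of \cite{CF}, used here in infinite rank, and the observation
of \cite{Berkholz} that sums of squares can follow an algebraic derivation of any
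length without accumulating degree when the variables are bounded.

\textbf{Outline:} Section~\ref{sec:def} introduces the conditions and the
nondegeneracy assumption. The main result is stated in Section~\ref{sec:main} and
turned into converse stability theorems in Section~\ref{sec:app}.
Section~\ref{sec:comp} examines its sharpness. The longer proofs are in the
Appendix.

\textbf{Notations:} The Euclidean norm is $|\cdot|$. For a multi-index $j$, $|j|$
is the sum of its entries. The coefficient of $s^j$ in a formal series $u(s)$ is
$[s^j]u(s)$. Unless stated otherwise, degrees refer to the state variables only.

\section{Definitions}\label{sec:def}

Throughout the paper, $n\ge2$ and $2\le q\le\bar q$ are integers. The set of
initial conditions is
\[
  \X=\{y\in\R^n:\ b_l(y)\ge0,\ l=1,\dots,L\},\qquad b_1(y)=1-|y|^2,
\]
where the $b_l$ are polynomials of degree at most $\bar q$. We assume that $0$ is
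an interior point of $\X$. Placing a compact set in the unit ball only amounts to
scaling the state.

\begin{define}[Window]
A \emph{window} of length $M$ is a chain of initial value problems
\begin{equation}\label{eq:window}
\begin{aligned}
  \chi_i'(s)&=f_i(s,\theta,\chi_i(s),\chi_i(0)),&& s\in[0,1],\quad i=1,\dots,M,\\
  \chi_{i+1}(0)&=g(\chi_i(1)),&& i=1,\dots,M-1,\\
  \chi_1(0)&=y\in\X,
\end{aligned}
\end{equation}
where $\theta$ ranges over a compact subset $\Theta$ of a Euclidean space. The
maps $f_i(s,\theta,x,v)$ are polynomial, have degree at most $q$ in $(x,v)$ and
vanish at $x=v=0$. The map $g$ is polynomial of degree at most $\bar q$, and
$g(0)=0$.

The \emph{leading form} of the window is the homogeneous part of degree $q$ of
$f_1(0,\theta,\cdot,\cdot)$. A solution is \emph{$R$-bounded} if
$|\chi_i(s)|\le R|y|$ for all $i$ and $s$. A \emph{target} is a polynomial
$Q(y,w)$ of degree at most $2\bar q$ with no constant or linear terms.
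\end{define}

We want to certify that $Q(y,\chi_M(1))$ is positive. Given $N\ge1$, let
$s_j=j/N$. The variable $x\in\R^n$ stands for the current state, and
$z_{ij}\in\R^n$ stands for the sample $\chi_i(s_j)$, $0\le j\le N$. We write $z$
for the list of all samples, and we identify $y=z_{10}$ and $w=z_{MN}$. Given
$R\ge1$, let $\Q_D$ be the cone of finite sums of terms $p^2c$ of degree at most
$D$, where $p$ is a polynomial in $(x,z)$ and $c$ is one of
\begin{equation}\label{eq:gen}
  1,\qquad b_l(y),\qquad R^2|y|^2-|x|^2,\qquad R^2|y|^2-|z_{ij}|^2,\qquad
  -|z_{i+1,0}-g(z_{iN})|^2 .
\end{equation}
Membership in $\Q_D$ is a semidefinite feasibility problem.

\begin{define}[Looped-functional conditions]
The conditions $\LF(Q,R,N,D)$ hold if there exist $\eps>0$ and polynomials
$W_{ij}(s,\theta,x,z)$, $1\le i\le M$, $0\le j<N$, that satisfy the looping
identity
\begin{equation}\label{eq:loop}
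  \sum_{i,j}\big[W_{ij}(s_{j+1},\theta,z_{i,j+1},z)-W_{ij}(s_j,\theta,z_{ij},z)\big]=0
\end{equation}
and, for all $i,j$, all $s\in[s_j,s_{j+1}]$ and all $\theta\in\Theta$,
\begin{equation}\label{eq:diff}
  Q(y,w)-\eps|y|^2-\mathcal D_iW_{ij}\in\Q_D,\qquad
  \mathcal D_i:=\frac{\partial}{\partial s}+f_i(s,\theta,x,z_{i0})\cdot\nabla_x .
\end{equation}
\end{define}

When $M=N=1$, the functional depends on the clock, the parameter, the current
state and the two end states, as in \cite{BS14}.

Nondegeneracy is a property of the Taylor coefficients of the flow. Let $\Pp$ be
the ring of real polynomials in the variables $\xi_{aj}$, $1\le a\le n$, $j\ge0$,
and let $\Pp_k$ consist of those of degree at most $k$. Put
$\xi_j=(\xi_{1j},\dots,\xi_{nj})$ and $\xi(s)=\sum_j\xi_js^j$. The
\emph{relations} of a polynomial map $f(s,x,v)$ are the components of
\begin{equation}\label{eq:rel}
  (j+1)\xi_{j+1}-[s^j]f(s,\xi(s),\xi_0),\qquad j\ge0 .
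\end{equation}
Let $\pi_f:\Pp\to\R[y]$ be the algebra homomorphism that sends $\xi_0$ to $y$ and
the relations to zero. It replaces $\xi_j$ with the $j$-th Taylor coefficient of
the solution of $\chi'=f(s,\chi,y)$, $\chi(0)=y$. We give $\xi_{aj}$ the
\emph{weight} $1+j(q-1)$, and weights add under multiplication. Let
$F:\R^{2n}\to\R^n$ be a \emph{form} of degree $q$, that is, a homogeneous
polynomial map of $(x,v)$. Then each relation of $F$ has a single weight, and
$\pi_F$ sends polynomials of weight $\omega$ to homogeneous polynomials of degree
$\omega$.

\begin{define}[Nondegenerate form]\label{def:nd}
Let $d=n(q-1)$. A form $F$ of degree $q$ is \emph{nondegenerate} if
\begin{itemize}
\item[(N1)] $\pi_F(\Pp_d)=\R[y]$;
\item[(N2)] $\Pp_{d+1}\cap\ker\pi_F$ is spanned by the relations of $F$ and the
products $\xi_{aj}p$ with $p\in\Pp_d\cap\ker\pi_F$.
\end{itemize}
\end{define}

Both properties can be checked one weight at a time, and each weight involves
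finitely many monomials.

\begin{proposition}\label{prop:generic}
Every form $(c_1x_1^q,\dots,c_nx_n^q)$ with all $c_a\ne0$ is nondegenerate. Let
$\Delta=(x_1^q,\dots,x_n^q)$. For any form $G$ of degree $q$, the form
$G+t\Delta$ is nondegenerate for all but countably many $t\in\R$. Hence, in any
affine space of forms that is invariant under the addition of multiples of
$\Delta$, almost every form is nondegenerate.
\end{proposition}
\begin{proof}
See Appendix~\ref{ap:generic}.
\end{proof}

\section{Main result}\label{sec:main}

The next theorem is the nonlinear counterpart of the equivalence in \cite{BS14}
between a discrete-time inequality and a looped-functional condition.

\begin{theorem}\label{th:main}
Consider a window, a target $Q$ and a scalar $R\ge1$. Assume that
\eqref{eq:window} has an $R$-bounded solution for all $y\in\X$ and
$\theta\in\Theta$. Then the following two statements are equivalent:
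\begin{enumerate}
\item There exists $\eps>0$ such that $Q(y,\chi_M(1))\ge\eps|y|^2$ for all
$y\in\X$ and $\theta\in\Theta$.
\item The conditions $\LF(Q,R,N,D)$ hold for some $N$ and $D$.
\end{enumerate}
If the leading form is nondegenerate for every $\theta\in\Theta$, they are also
equivalent to:
\begin{enumerate}\setcounter{enumi}{2}
\item The conditions $\LF(Q,R,N,D_*)$, where $D_*=2n(q-1)+2\bar q$, hold for all
sufficiently large $N$.
\end{enumerate}
In \textup{(b)} and \textup{(c)}, the $W_{ij}$ can be chosen of degree at most
$2\bar q$ in $(x,z)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{ap:main}.
\end{proof}

\begin{remark}\label{rem:sound}
Sufficiency can be checked on each solution separately. The polynomials
\eqref{eq:gen} are nonnegative along an $R$-bounded solution. Integrating
\eqref{eq:diff} along it and using \eqref{eq:loop} gives
$Q(y,\chi_M(1))\ge\eps|y|^2$, whether or not the other solutions are $R$-bounded.
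This will allow us to certify the bound $R$ as well.
\end{remark}

\begin{remark}
Nondegeneracy puts no restriction on the terms of degree below $q$, on the jump
map or on $\X$. It does exclude some structured models. If a component of $F$
vanishes identically, then $F(y,y)=0$ has a nonzero complex root. All the
polynomials $\pi_F(\xi_{aj})$ with $j\ge1$ vanish there, so (N1) fails at weights
above $d$. For such systems we prove only the equivalence of (a) and (b).
\end{remark}

\section{Applications}\label{sec:app}

We now derive conditions that are equivalent to exponential stability itself. No
discrete-time Lyapunov function or a priori bound on the solutions is assumed.

\subsection{Application to pseudo-periodic systems with impulses}

Consider the system
\begin{equation}\label{eq:sys}
\begin{aligned}
  \dot x(t)&=f(t-t_k,T_k,x(t),x(t_k)),\qquad t\in[t_k,t_{k+1}),\\
  x(t_{k+1})&=g(x(t_{k+1}^-)),
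\end{aligned}
\end{equation}
where $t_0=0$ and $T_k=t_{k+1}-t_k\in[T_{min},T_{max}]$, with
$0<T_{min}\le T_{max}<\infty$. The map $f(\tau,T,x,v)$ is polynomial, has degree
at most $q$ in $(x,v)$ and vanishes at $x=v=0$. The map $g$ is as before. The
system is \emph{exponentially stable on $\X$} if there are $C,\alpha>0$ such
that, for all $x(0)\in\X$ and all admissible sequences $\{T_k\}$, the solution
exists on $[0,\infty)$ and satisfies $|x(t)|\le Ce^{-\alpha t}|x(0)|$.

For $m\ge1$ and $c\in(0,1]$, let $\mathcal W(m,c)$ be the window of length $m$
with $\Theta=[T_{min},T_{max}]^m$ and
\[
  f_i(s,\theta,x,v)=c_i\theta_i\,f(c_i\theta_is,\theta_i,x,v),\qquad
  c_1=\dots=c_{m-1}=1,\quad c_m=c .
\]
It follows \eqref{eq:sys} over $m$ intervals, the last of which is stopped at the
fraction $c$ of its length.

To each $r\ge1$ we attach two constants. Choose $\gamma\ge1$ such that
$|g(x)|\le\gamma|x|$ for $|x|\le r$, and set $R=2\gamma r$. Choose $\kappa$ such
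that $|f(\tau,T,x,v)|\le\kappa\max(|x|,|v|)$ for $|x|,|v|\le R$,
$0\le\tau\le T$ and $T\in[T_{min},T_{max}]$. Then fix an integer
$J>2\kappa T_{max}$. Both $R$ and $J$ can be computed from $r$, $T_{max}$ and the
coefficients of $f$ and $g$. Finally, fix $\rho\in(0,1)$ such that $\X$ contains
the closed ball of radius $\rho$.

\begin{theorem}\label{th:stab}
Assume that the homogeneous part of degree $q$ of $f(0,T,\cdot,\cdot)$ is
nondegenerate for every $T\in[T_{min},T_{max}]$, and let $D=D_*$. Then the
following statements are equivalent:
\begin{enumerate}
\item The system \eqref{eq:sys} is exponentially stable on $\X$.
\item There exist $r\ge1$ and integers $M,N\ge1$ such that
\begin{itemize}
\item $\LF(r^2|y|^2-|w|^2,R,N,D)$ holds for each window $\mathcal W(m,j/J)$ with
$1\le m\le M$ and $1\le j\le J$;
\item $\LF(\rho^2|y|^2-|g(w)|^2,R,N,D)$ holds for $\mathcal W(M,1)$.
\end{itemize}
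\end{enumerate}
Without the nondegeneracy assumption, \textup{(a)} holds if and only if
\textup{(b)} holds for some $D$.
\end{theorem}
\begin{proof}
Assume (a). Take $r>C$, and take $M$ such that $Ce^{-\alpha MT_{min}}<\rho$. The
solutions of the finitely many windows in (b) are $R$-bounded, and each target
satisfies statement (a) of Theorem~\ref{th:main}. Nondegeneracy is preserved by
multiplication by a nonzero scalar (see Appendix~\ref{ap:generic}), so
Theorem~\ref{th:main} gives (b). Without nondegeneracy, the last paragraph of
Appendix~\ref{ap:main} shows that $D=2N+2\bar q$ works for all large $N$, so a
common pair $(N,D)$ exists in this case too.

Assume (b), and let $y=x(0)\in\X\setminus\{0\}$. Call $t_{m-1}+jT_{m-1}/J$ a
checkpoint, with the state there understood as a left limit. We claim that the
solution reaches each checkpoint while satisfying $|x|\le R|y|$, and that
$|x|\le r|y|$ at the checkpoint. Suppose that this holds up to some checkpoint,
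or start from time $0$. After a possible jump, the solution restarts with norm at
most $\gamma r|y|=R|y|/2$. As long as $|x|\le R|y|$, its speed is at most
$\kappa R|y|$. It therefore moves by less than $R|y|/2$ before the next
checkpoint, and so remains $R$-bounded until then. Remark~\ref{rem:sound} now
gives $|x|\le r|y|$ at that checkpoint, which proves the claim.

The last condition in (b) yields $|x(t_M)|\le\rho|y|$, so $x(t_M)\in\X$. By
induction, $|x(t)|\le R\rho^k|y|$ on $[t_{kM},t_{(k+1)M})$. Since
$t_{kM}\le kMT_{max}$, statement (a) follows.
\end{proof}

\subsection{Application to impulsive and sampled-data systems}

Let $f=f(x,v)$ be independent of $\tau$ and $T$. Impulsive systems correspond to
$f=f(x)$. A plant $\dot x=p(x,u)$ under the sampled feedback $u(t)=K(x(t_k))$
corresponds to $f(x,v)=p(x,K(v))$ and $g(x)=x$. An ordinary differential equation
corresponds to $f=f(x)$ and $g(x)=x$, with any choice of the instants $t_k$.

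\begin{corollary}
Fix arbitrarily the terms of degree $q$ of $f(x,v)$ that involve $v$. For almost
every choice of the other terms of degree $q$, the equivalence of
Theorem~\ref{th:stab} holds with $D=D_*$, simultaneously for all lower-order
terms, all $g$ and $\X$ as above, and all dwell-time ranges. The same is true
whenever the part of degree $q$ of $f$ is $(c_1x_1^q,\dots,c_nx_n^q)$ with all
$c_a\ne0$.
\end{corollary}
\begin{proof}
Combine Proposition~\ref{prop:generic} with Theorem~\ref{th:stab}.
\end{proof}

For example, the second assertion covers every network
$\dot x_a=-x_a^3+(Ax+Bu)_a$ under sampled linear feedback.

\subsection{Application to switched systems}

Consider $\dot x=f^{(\sigma_k)}(x)$ on $[t_k,t_{k+1})$, with
$T_k\in[T_{min},T_{max}]$. The modes $\sigma_k$ are chosen freely from a finite
set, and each $f^{(\sigma)}$ is a polynomial map of degree $q$ that vanishes at
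$0$. Each finite sequence of modes defines windows as above, with $g(x)=x$.

\begin{corollary}
Assume that the part of degree $q$ of every mode is nondegenerate. The switched
system is exponentially stable on $\X$, uniformly in the switching signal, if and
only if there exist $r,M,N$ for which the conditions in
Theorem~\ref{th:stab}\textup{(b)} hold with $D=D_*$ for every sequence of $M$
modes.
\end{corollary}
\begin{proof}
Choose $\kappa$ valid for all the modes. There are finitely many sequences of $M$
modes, so the proof of Theorem~\ref{th:stab} applies unchanged.
\end{proof}

\section{Computational considerations}\label{sec:comp}

As in the linear case, \eqref{eq:loop}--\eqref{eq:diff} form a convex feasibility
problem parametrized by $(s,\theta)$. Its Gram matrices have order at most
$\binom{\nu+D/2}{D/2}$ for even $D$, where $\nu=n(M(N+1)+1)$. At $D=D_*$, this is
polynomial in the number of samples for fixed $n$, $q$ and $\bar q$. Our proof
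uses compactness and gives no estimate of $N$, so we make no claim about running
time.

The three results below show what cannot be improved. The first one adapts an
example from \cite{BR,AP13}. It shows that nondegeneracy does not help ordinary
Lyapunov functions. Theorem~\ref{th:stab} certifies all the systems in it on the
unit ball with $D_*=14$.

\begin{proposition}
For every $k$ there is a globally exponentially stable planar cubic vector field
$f$, with nondegenerate cubic part, for which no nonconstant polynomial $V$ of
degree at most $k$ satisfies $\nabla V\cdot f\le0$ on the unit ball.
\end{proposition}
\begin{proof}
Let $A=x_1^2+x_2^2$, $B=2x_1^2+x_2^2$, $\lambda=\sqrt2$ and $E=AB^\lambda$. The
nonzero orbits of
\[
  f_0=\big(-(B+\lambda A)x_2,\ (B+2\lambda A)x_1\big)
\]
are the level curves of $E$, which are closed. For $\eta>0$, let
$f_\eta=f_0-\eta(1+|x|^2)x+t\Delta$. By Proposition~\ref{prop:generic}, we can
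choose $t\in(0,\eta)$ so that the cubic part is nondegenerate and
$\frac{d}{dt}\log E\le-(2+2\lambda)\eta$ along $f_\eta$. Since $E$ is homogeneous
and positive definite, $f_\eta$ is globally exponentially stable.

Suppose that every $f_\eta$ admits a polynomial $V_\eta$ as in the statement.
Normalize it to have $V_\eta(0)=0$ and unit norm, and let $V\ne0$ be a limit point
as $\eta\to0$. Then $V$ is nonincreasing, hence constant, on the small periodic
orbits of $f_0$. Thus $\nabla V\cdot f_0=0$ identically. A nonzero homogeneous
component of $V$ is also a first integral, so it equals $cA^aB^{\lambda a}$ with
$c\ne0$ and $a>0$. Setting $x_2=1$ and taking the residues of the logarithmic
derivative shows that $a$ and $\lambda a$ are integers, which is impossible.
\end{proof}

The next result shows that, for nondegenerate quadratic flows and $\bar q=5$, the
least degree that always suffices lies between $n$ and $D_*=2n+10$ when $n\ge7$
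is odd.

\begin{proposition}
For every odd $n\ge7$ there is an impulsive system with a nondegenerate quadratic
flow and a jump map of degree $5$ that is exponentially stable on the unit ball,
but for which Theorem~\ref{th:stab}\textup{(b)} fails for every $D<n$, whatever
$r$, $M$, $N$ and the degree of the $W_{ij}$.
\end{proposition}
\begin{proof}
Let $f$ have the components $x_a^2-x_a/\sqrt n$, and put
$\lambda(x)=\sum_ax_a-\sqrt n/2$. Since $n$ is odd, $\Phi=|f|^2+\lambda^2$ is
positive everywhere. Let $g(x)=(1-c\Phi(x))x$ with $1/c=\max_{|x|\le2}\Phi$. For
$|x|\le2$ we have $|f(x)|\le3|x|$ and $|g(x)|\le\beta|x|$ for some
$\beta\in(0,1)$. The system is therefore exponentially stable on the unit ball as
soon as $e^{3T_{max}}<\min(2,1/\beta)$.

We use the following theorem of Grigoriev \cite{Grigoriev} and Laurent
\cite{Laurent}. For odd $n\ge3$, there is a linear functional $\ell$ on
$\R[\zeta_1,\dots,\zeta_n]$ that vanishes on the ideal generated by the
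$\zeta_a^2-1$ and satisfies
\[
  \ell(1)=1,\qquad \ell\Big(\big(\textstyle\sum_a\zeta_a\big)^2\Big)=0,\qquad
  \ell(p^2)\ge0\quad\text{for }\deg p\le(n-1)/2 .
\]
Set $\zeta_a=2\sqrt n\,y_a-1$. The ideal is then generated by the components of
$f(y)$, and $\sum_a\zeta_a=2\sqrt n\,\lambda(y)$. Every monomial $\mu$ in $\zeta$
satisfies $\ell(\lambda^2\mu^2)=0$. The Cauchy--Schwarz inequality therefore
gives $\ell(\lambda p)=0$ whenever $\deg p\le n-2$.

Substitute $x=z_{ij}=y$. Modulo the ideal, $|y|^2=\frac12+\lambda/\sqrt n$ and
$g(y)-y=-c\lambda^2y$. It follows that $\ell$ is nonnegative on the image of
$\Q_D$ for $D\le n-1$, and that $\ell$ annihilates $f\cdot\nabla_xW_{ij}$. Apply
$\ell$ to \eqref{eq:diff}, integrate in $s$ and use \eqref{eq:loop}. This gives
$\ell(Q(y,y))>0$. However, the target $\rho^2|y|^2-|g(w)|^2$ has
$\ell(Q(y,y))=(\rho^2-1)/2<0$.
\end{proof}

Finally, some assumption on the flow is needed in Theorem~\ref{th:main}(c). The
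reason is the classical obstruction studied in \cite{Scheiderer}.

\begin{proposition}
Let $n=\bar q=3$, $M=R=1$ and $f_1=0$, and let $\X$ be the unit ball. For every
$D$ there is a target that satisfies Theorem~\ref{th:main}\textup{(a)} but for
which $\LF(Q,1,N,D)$ fails for all $N$.
\end{proposition}
\begin{proof}
The Motzkin form $m=y_1^4y_2^2+y_1^2y_2^4+y_3^6-3y_1^2y_2^2y_3^2$ is nonnegative
and is not a sum of squares \cite{Motzkin}. Consider the cone of polynomials
$\sigma_0+(1-|y|^2)\sigma_1$, where $\sigma_0,\sigma_1$ are sums of squares of
degree at most $D$. It is closed, because integration over the unit ball bounds
the Gram matrices. Suppose that the conditions hold for every target
$m+\eta|y|^2$, $\eta>0$. Substituting $x=z_{1j}=y$ in \eqref{eq:diff} and
integrating shows that these targets lie in the cone, and hence so does $m$.
Comparing the terms of lowest degree then makes $m$ a sum of squares, a
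contradiction.
\end{proof}

\section{Conclusion}

Looped-functionals that depend on samples of the trajectory characterize the
exponential stability of polynomial hybrid systems, under ranged dwell-time, on
compact basic semialgebraic neighborhoods of the origin. For nondegenerate flows
they do so at a sum of squares degree fixed by the dimension and the degrees of
the data, which polynomial Lyapunov functions cannot achieve. It remains open to
bound the number of samples, and to decide which structured flows admit a uniform
degree bound.

\appendix

\section{Proof of Proposition \ref{prop:generic}}\label{ap:generic}

\textbf{Diagonal forms.} Let $F=(c_ax_a^q)_a$. Then $\pi_F(\xi_{aj})$ is a
nonzero multiple of $y_a^{1+j(q-1)}$. After rescaling the variables $\xi_{aj}$,
we may assume that $\pi_F$ maps monomials to monomials. Call a monomial
\emph{normal} if, for each $a$, it has at most $q-1$ factors with first index
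$a$, and at most one of them differs from $\xi_{a0}$. Every monomial in $y$ is the
image of exactly one normal monomial. The latter has degree at most $d$, and no
other monomial preimage has smaller degree. This proves (N1).

Let $S$ be the span described in (N2). It suffices to show that each monomial
$\mu\in\Pp_{d+1}$ is congruent modulo $S$ to the normal monomial with the same
image. By the definition of $S$, \emph{two monomials of $\Pp_{d+1}$ that have the
same image and a common factor are congruent.}

Suppose that $\mu$ involves at least two first indices, one of which is $a$.
Normalize first the factors whose index is not $a$, and then those with index
$a$. Each step preserves a factor, so the claim follows.

Suppose now that $\mu$ involves only the index $a$. If it has at most one factor,
it is normal. Otherwise it is congruent to a monomial containing $\xi_{a0}$.
Indeed, assume that it does not already contain $\xi_{a0}$. If it has at least
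three factors, replace $\xi_{ai}\xi_{aj}$ with $\xi_{a0}\xi_{a,i+j}$. If it has
two, replace one factor $\xi_{aj}$ with $\xi_{a0}^{q-1}\xi_{a,j-1}$, which is
allowed because $q\le d$. Hence all the monomials of $\Pp_{d+1}$ with at least two
factors and the same image as $\mu$ are congruent to one another. This concludes,
unless the normal monomial is a single variable $\xi_{aj}$ with $j\ge1$. In that
case, a relation of $F$ makes $\xi_{aj}$ congruent to a combination of such
monomials. Its coefficients sum to one, since the relation lies in $\ker\pi_F$.
This proves (N2).

\textbf{Generic forms.} Fix a weight $\omega$. For each weight at most $\omega$,
take the determinant of $\pi_F$ restricted to the normal monomials of that
weight, and let $\Gamma(F)$ be the product of these determinants. It is a
polynomial in the coefficients of $F$, and $\Gamma(\Delta)\ne0$.

Where $\Gamma(F)\ne0$, property (N1) holds up to weight $\omega$. Moreover, up to
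that weight, $\Pp_d\cap\ker\pi_F$ and $\Pp_{d+1}\cap\ker\pi_F$ have constant
dimensions and bases that are rational in $F$ with denominator $\Gamma$. These
bases are obtained by subtracting from each non-normal monomial the combination
of normal monomials with the same image. At weight $\omega$, property (N2)
therefore asks a matrix that is rational in $F$ to have the largest rank allowed
by the dimension of the kernel. This happens at $\Delta$. Choosing a minor and
clearing denominators, we obtain a polynomial $\Gamma_\omega$ such that
$\Gamma_\omega(\Delta)\ne0$, and such that (N1) and (N2) hold at weight $\omega$
wherever $\Gamma_\omega(F)\ne0$.

It follows that $\Delta+tG$ is nondegenerate for all but countably many $t$. The
substitution $\xi_{aj}\mapsto c^j\xi_{aj}$ shows that nondegeneracy is preserved
when a form is multiplied by $c\ne0$. This gives the assertion about $G+t\Delta$.
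The nondegenerate forms are a countable intersection of semialgebraic sets, hence
a Borel set, and the last assertion follows from Fubini's theorem. \qed

\section{Proof of Theorem \ref{th:main}}\label{ap:main}

\subsection{Preliminary results}

The first lemma transfers nondegeneracy from the leading form to the whole vector
field.

\begin{lemma}\label{lem:alg}
Let $f(s,x,v)$ be polynomial, of degree at most $q$ in $(x,v)$, and assume that
the part $F$ of degree $q$ of $f(0,\cdot,\cdot)$ is nondegenerate. Let $\J$ be a
linear map on $\Pp_{d+1}$ that vanishes on the relations of $f$ and satisfies
\begin{equation}\label{eq:closed}
  p\in\Pp_d,\quad\J(p)=0\qquad\Longrightarrow\qquad
  \J(\xi_{aj}p)=0\ \text{ for all }a,j.
\end{equation}
Then $\J(\Pp_{d+1})=\J(\Pp_d)$.
\end{lemma}
\begin{proof}
A term of $f$ of degree $m$ in $s$ and $k$ in $(x,v)$ contributes to
\eqref{eq:rel} with weight $k+(j-m)(q-1)$. This is less than the weight of
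$\xi_{j+1}$ unless $k=q$ and $m=0$. The relations of $f$ and $F$ thus differ by
terms of lower weight. By induction on $j$, it follows that $\pi_f(p)-\pi_F(p)$
has degree less than $\omega$ whenever $p$ has weight $\omega$. By (N1) and
induction on $\omega$,
\begin{equation}\label{eq:onto}
\text{each polynomial of degree $\le\omega$ is $\pi_f(p)$ for some $p\in\Pp_d$ with weights $\le\omega$.}
\end{equation}

We show that $\J$ vanishes on every $p\in\Pp_{d+1}\cap\ker\pi_f$, by induction on
the largest weight $\omega$ in $p$. The part of $p$ of weight $\omega$ lies in
$\ker\pi_F$. By (N2), it is a combination of relations of $F$ of weight $\omega$
and of products $\xi_{aj}p'$ of weight $\omega$, where $p'\in\Pp_d\cap\ker\pi_F$
has a single weight $\omega'<\omega$. By \eqref{eq:onto}, we can add terms of
weight less than $\omega'$ to $p'$ to obtain $p''\in\Pp_d\cap\ker\pi_f$. The
induction hypothesis and \eqref{eq:closed} give $\J(\xi_{aj}p'')=0$. Subtract
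from $p$ the same combination, formed with the relations of $f$ and the products
$\xi_{aj}p''$. This does not change $\J(p)$, and it leaves an element of
$\Pp_{d+1}\cap\ker\pi_f$ with smaller weights. Hence $\J(p)=0$.

By \eqref{eq:onto}, $\Pp_{d+1}=\Pp_d+(\Pp_{d+1}\cap\ker\pi_f)$, which proves the
lemma.
\end{proof}

From now on, $D\ge2\bar q$ is even. For each scalar coordinate $\zeta$ of $(x,z)$,
both $R^2|y|^2-\zeta^2$ and $R^2-\zeta^2$ belong to $\Q_2$. By telescoping, a
monomial $\mu$ of degree $k$ satisfies
\begin{equation}\label{eq:bound}
\begin{aligned}
  R^{2k}p^2-\mu^2p^2&\in\Q_D&&\text{if }\deg(\mu p)\le D/2,\\
  R^{2k}|y|^2-\mu^2&\in\Q_D&&\text{if }1\le k\le D/2 .
\end{aligned}
\end{equation}
Let $\mathcal V$ be the space of polynomials in $z$ of degree at most $D$ with no
constant or linear terms. Each monomial of $\mathcal V$ is a product $\mu\mu'$ of
two monomials with degrees between $1$ and $D/2$. Expanding $(\mu\pm\mu')^2$ and
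using \eqref{eq:bound} shows that \emph{$|y|^2$ is an interior point of
$\Q_D\cap\mathcal V$ in $\mathcal V$.}

The second lemma provides functionals that control the error of an Euler step.
Put $h=1/N$ and $\varphi_{ij}=f_i(s_j,\theta,z_{ij},z_{i0})$.

\begin{lemma}\label{lem:euler}
There are constants $\Lambda,C_0>0$, independent of $N$, and polynomials
$U_{ij}(s,\theta,x,z)$ of degree at most $2\bar q$ in $(x,z)$, with the following
properties. We have $-\mathcal D_iU_{ij}\in\Q_{2\bar q}$ for
$s\in[s_j,s_{j+1}]$ and $\theta\in\Theta$. Moreover,
$U_{ij}(s_j,\theta,z_{ij},z)=0$ and
$U_{ij}(s_{j+1},\theta,z_{i,j+1},z)=-E_{ij}$, where
\[
  E_{ij}(\theta,z)=C_0h^4|y|^2-|z_{i,j+1}-z_{ij}-h\varphi_{ij}|^2
  -8\Lambda h^2|z_{i,j+1}-z_{ij}|^2 .
\]
\end{lemma}
\begin{proof}
Write $t=s-s_j$, $\beta=2-t/h\in[1,2]$, $\varphi=\varphi_{ij}$,
$\psi=f_i(s,\theta,x,z_{i0})$, $\delta=x-z_{ij}$ and $e=\delta-t\varphi$. Each
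component of $\psi-\varphi$ is a combination of terms $\mu\delta_a$ with
$\deg\mu<\bar q$ and of terms $h\mu$ with $1\le\deg\mu\le\bar q$. The number of
terms and their coefficients are bounded independently of $N$, $s$ and $\theta$.
The difference between the two sides of the Cauchy--Schwarz inequality is a sum
of squares. Hence \eqref{eq:bound} gives a constant $\Lambda>0$ such that
\begin{equation}\label{eq:Lambda}
  \Lambda(|\delta|^2+h^2|y|^2)-|\psi-\varphi|^2\in\Q_{2\bar q},\qquad
  \Lambda|y|^2-|\psi|^2\in\Q_{2\bar q}.
\end{equation}
Take $C_0=4\Lambda+64\Lambda^2$ and
$U_{ij}=\beta|e|^2+8\Lambda h^2\beta|\delta|^2-C_0h^3t|y|^2$. The boundary values
are as stated, and completing squares gives
\begin{align*}
  -\mathcal D_iU_{ij}={}&h^{-1}|e-\beta h(\psi-\varphi)|^2
     +4\Lambda h|\delta-2\beta h\psi|^2\\
  &+h\big(4\Lambda|\delta|^2+4\Lambda h^2|y|^2-\beta^2|\psi-\varphi|^2\big)
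     +16\Lambda h^3\big(4\Lambda|y|^2-\beta^2|\psi|^2\big).
\end{align*}
This belongs to $\Q_{2\bar q}$ by \eqref{eq:Lambda}, since $\beta^2\le4$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}

The implication (c)$\Rightarrow$(b) is trivial, and (b)$\Rightarrow$(a) is
Remark~\ref{rem:sound}.

\medskip
\textbf{Proof of (a) $\Rightarrow$ (c).} Choose $\eps>0$ such that
$Q(y,\chi_M(1))\ge3\eps|y|^2$ on $\X\times\Theta$. Put $\bar d=d+\bar q$ and
$D=D_*=2\bar d$.

\medskip
\emph{Step 1: Reduction to a condition on the samples.} We will prove that, for
all large $N$ and each $\theta\in\Theta$, there are scalars $\lambda_{ij}\ge0$
such that
\begin{equation}\label{eq:static}
  Q-2\eps|y|^2-\sum_{i,j}\lambda_{ij}E_{ij}(\theta,\cdot)\in\Q_D .
\end{equation}
Let us see why this suffices. Consider the pairs $(\theta,\lambda)$, with all
$\lambda_{ij}>0$, for which $Q-\eps|y|^2-\sum\lambda_{ij}E_{ij}$ is interior to
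$\Q_D\cap\mathcal V$. They form a relatively open set with convex fibers over
$\Theta$. The fibers are nonempty by \eqref{eq:static}, because $|y|^2$ is an
interior point. A partition of unity gives a continuous selection
$\lambda(\theta)$, and uniform approximation gives a polynomial one. Set
\[
  E=\sum_{i,j}\lambda_{ij}(\theta)E_{ij},\qquad
  W_{ij}=M\lambda_{ij}(\theta)U_{ij}+sE .
\]
The sum in \eqref{eq:loop} equals $-ME+ME=0$. The expression in \eqref{eq:diff}
equals $(Q-\eps|y|^2-E)-M\lambda_{ij}\mathcal D_iU_{ij}$, which lies in $\Q_D$.
The $W_{ij}$ have degree at most $2\bar q$ in $(x,z)$, as required.

\medskip
\emph{Step 2: An operator-valued solution.} Suppose that, for infinitely many
$N$, the condition \eqref{eq:static} is infeasible at some $\theta_N\in\Theta$.
Separate $Q-2\eps|y|^2$ from the convex cone generated by $\Q_D\cap\mathcal V$
and the $E_{ij}(\theta_N,\cdot)$. Since $|y|^2$ is an interior point, we obtain a
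linear functional $\Ll_N$ on $\mathcal V$ that is nonnegative on this cone and
satisfies
\[
  \Ll_N(|y|^2)=1,\qquad \Ll_N(Q)\le2\eps .
\]
On polynomials of degree at most $\bar d$ with no constant term,
$\|p\|_N=\Ll_N(|p|^2)^{1/2}$ is a seminorm. By \eqref{eq:bound}, multiplication
by a variable increases it by a factor of at most $R$, as long as the degree
stays at most $\bar d$. Also, $|\Ll_N(\mu)|\le R^{\deg\mu}$ for every monomial
$\mu\in\mathcal V$.

Let $C$ denote constants independent of $N$. The inequalities
$\Ll_N(E_{ij})\ge0$ give
\[
  \|z_{i,j+1}-z_{ij}\|_N\le Ch,\qquad
  \|z_{i,j+1}-z_{ij}-h\varphi_{ij}\|_N\le Ch^2 .
\]
Summing the first bound gives $\|z_{ij}-z_{ik}\|_N\le C|s_j-s_k|$. Changing one
factor at a time in each monomial then gives
$\|\varphi_{ij}-\varphi_{ik}\|_N\le C|s_j-s_k|$. Summing the second bound, we get
\begin{equation}\label{eq:taylorN}
  \|z_{ij}-z_{ik}-(s_j-s_k)\varphi_{ik}\|_N\le C|s_j-s_k|^2 .
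\end{equation}

Introduce commuting symbols $x_{ia}(s)$, for $1\le i\le M$, $1\le a\le n$ and
$s\in[0,1]$. We identify $y$ with $x_1(0)$ and $w$ with $x_M(1)$. Let $p$ be a
polynomial in these symbols, of degree at most $D$ and with no constant or linear
terms. Replace each $x_i(s)$ with $z_{i,\lfloor Ns\rfloor}$, apply $\Ll_N$, and
take the limit along a fixed free ultrafilter on our infinite set of integers
$N$. Call the result $\Ll(p)$, and let $\theta$ be the limit of $\theta_N$. Then
\begin{equation}\label{eq:contra}
  \Ll(|y|^2)=1,\qquad\Ll(Q)\le2\eps .
\end{equation}

Let $H$ be the real Hilbert space obtained from the polynomials of degree at most
$\bar d$ with no constant term, equipped with $\langle p,p'\rangle=\Ll(pp')$, by
dividing out null vectors and completing. Adjoin a unit vector $\one$ orthogonal
to $H$, which represents the constant polynomial $1$. Let $H_k$ be the closed span
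of $\one$ and of the monomials of degree at most $k$. Multiplication by
$x_{ia}(s)$ extends to an operator
\[
  X_{ia}(s):H_{\bar d-1}\to H
\]
of norm at most $2R$. It maps $H_k$ into $H_{k+1}$ and is symmetric on
$H\cap H_{\bar d-1}$. A product of $k$ such operators is defined on
$H_{\bar d-k}$, and it does not depend on the order of the factors.

The functions $u_i(s)=X_i(s)\one$ are Lipschitz. By \eqref{eq:taylorN} and the
last family in \eqref{eq:gen}, they are continuously differentiable and satisfy
\begin{equation}\label{eq:opode}
  u_i'(s)=f_i(s,\theta,X_i(s),X_i(0))\one,\qquad
  u_{i+1}(0)=g(X_i(1))\one .
\end{equation}
So far, only a bounded number of operators can be multiplied. The next two steps
show that the operators $Y_a=X_{1a}(0)$ can nevertheless be iterated
indefinitely.

\medskip
\emph{Step 3: Taylor coefficients.} For $1\le k\le d+1$ and indices
$a_1,\dots,a_k$, let
\[
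  \Psi(t)=X_{1a_1}(t_1)\cdots X_{1a_k}(t_k)\one\in H_k,\qquad t\in[0,1]^k .
\]
We claim that these functions have asymptotic expansions $\sum_j\Psi_jt^j$ of
every order at $t=0$, with $\Psi_j\in H_k$. Repeated differentiation of
\eqref{eq:opode} would exceed the available degree, so we use an interpolation
argument of the type found in \cite{Journe}.

Let $\sigma>0$ be a non-integer such that $u_1(s)$ is a polynomial of degree less
than $\sigma$ up to an error $O(s^\sigma)$. This holds for $\sigma=1/2$. Let
$\Pi_\eta$ denote Lagrange interpolation at $\lceil\sigma\rceil$ fixed distinct
nodes of $[0,1]$ multiplied by $\eta$. Its norm for the supremum norm on
$[0,\eta]$ is independent of $\eta$, and $u_1-\Pi_\eta u_1=O(\eta^\sigma)$ on
$[0,\eta]$. Any factor of $\Psi$ can be moved next to $\one$, and the other
factors are uniformly bounded. Hence interpolation in any one variable changes
$\Psi$ by $O(\eta^\sigma)$ on $[0,\eta]^k$. Interpolating in all the variables in
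turn yields a polynomial $P_\eta$ such that $\Psi-P_\eta=O(\eta^\sigma)$ on this
cube.

It follows that $P_\eta-P_{\eta/2}=O(\eta^\sigma)$ on $[0,\eta/2]^k$, so its
coefficient of $t^j$ is $O(\eta^{\sigma-|j|})$. Sum these bounds over dyadic
values of $\eta$. If $|j|<\sigma$, the coefficient of $t^j$ in $P_\eta$ converges
to some $\Psi_j\in H_k$, with error $O(\eta^{\sigma-|j|})$. If $|j|>\sigma$, the
coefficient itself is $O(\eta^{\sigma-|j|})$. Taking $\eta$ comparable to
$\max_lt_l$ gives
\[
  \Psi(t)=\sum_{|j|<\sigma}\Psi_jt^j+O(|t|^\sigma).
\]
Since $q\le d+1$, the right-hand side of the equation for $u_1'$ in
\eqref{eq:opode} is a combination of functions $s^m\Psi(s,\dots,s,0,\dots,0)$.
Integrating it shows that the assumption on $u_1$ holds with $\sigma+1$ in place
of $\sigma$. The claim follows by induction.

Define a linear map $\J$ on $\Pp_{d+1}$ by
\[
  \J(1)=\one,\qquad \J(\xi_{a_1j_1}\cdots\xi_{a_kj_k})=\Psi_{(j_1,\dots,j_k)} .
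\]
It is well defined because the order of the factors of $\Psi$ is irrelevant.
Comparing expansions in \eqref{eq:opode}, written in integral form, shows that
$\J$ vanishes on the relations of $f_1(\cdot,\theta,\cdot,\cdot)$. Setting one
variable equal to zero in an expansion gives
\begin{equation}\label{eq:Y}
  Y_a\J(p)=\J(\xi_{a0}p),\qquad p\in\Pp_d .
\end{equation}

We now verify \eqref{eq:closed}. Let $p$ be a monomial of degree $k$, with
$1\le k\le d$, and let $\J(p)=\Psi_j$. Given $m>|j|$, choose finitely many points
$t^{(l)}\in[0,1]^k$ and scalars $c_l$ such that $\sum_lc_lP(t^{(l)})$ is the
coefficient of $t^j$ in $P$, for every polynomial $P$ of degree less than $m$.
Then
\[
  \J(p)=s^{-|j|}\sum_lc_l\Psi(st^{(l)})+O(s^{m-|j|}).
\]
Apply $X_{1a}(s)$, and use the expansion of $X_{1a}(t_0)\Psi(t)$ in the $k+1$
variables $(t_0,t)$ at the points $(s,st^{(l)})$. Since $m$ is arbitrary, we find
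that $X_{1a}(s)\J(p)$ has the asymptotic expansion $\sum_is^i\J(\xi_{ai}p)$. This
also holds for $p=1$, and hence for all $p\in\Pp_d$ by linearity. The uniqueness
of asymptotic expansions proves \eqref{eq:closed}.

\medskip
\emph{Step 4: An invariant subspace.} By Lemma~\ref{lem:alg} and \eqref{eq:Y},
the space $K=\J(\Pp_d)\subset H_d$ is invariant under every $Y_a$. It contains
$\one$. Since $d\le\bar d-2$, we have $Y_aX_{ib}(s)v=X_{ib}(s)Y_av$ for $v\in K$.
Let $K'\subset H_{d+1}$ be the closed span of $K$ and of all the spaces
$X_{ib}(s)K$. Then $K'$ is invariant under the $Y_a$, which commute on it, and
\begin{equation}\label{eq:commute}
  p(Y)X_{ib}(s)\one=X_{ib}(s)p(Y)\one\qquad\text{for every }p\in\R[y].
\end{equation}
On $\K=K'\cap H$, the $Y_a$ are commuting bounded self-adjoint operators.

Let $v$ be a polynomial of degree at most $d+1$ with no constant term. Since
$2d+2+\bar q\le D$, we have $\Ll(b_lv^2)\ge0$. This quantity is a linear
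combination of terms $\langle Y^\alpha v,Y^\beta v\rangle$ with
$|\alpha|,|\beta|\le\bar q-1$, which are continuous in $v\in H\cap H_{d+1}$.
Hence $b_l(Y)$ is positive semidefinite on $\K$. By the spectral theorem, the
joint spectrum of $Y$ on $\K$ is contained in $\X$, and
\begin{equation}\label{eq:spec}
  \|p(Y)v\|\le\|v\|\max_\X|p|,\qquad v\in\K,\quad p\in\R[y].
\end{equation}

This yields a comparison estimate. Let $Z_1,\dots,Z_k$, with $k\le\bar q$, be any
of the operators $X_{ia}(s)$, and let $p_1,\dots,p_k\in\R[y]$ vanish at $0$. By
\eqref{eq:commute},
\[
  Z_1\cdots Z_k\one-(p_1\cdots p_k)(Y)\one
  =\sum_{l=1}^kZ_1\cdots Z_{l-1}\,(p_{l+1}\cdots p_k)(Y)\,\big(Z_l-p_l(Y)\big)\one .
\]
The vectors $(Z_l-p_l(Y))\one$ belong to $\K\subset H_{d+1}$, where products of
at most $\bar q-1$ operators are defined and bounded. By \eqref{eq:spec},
\begin{equation}\label{eq:compare}
  \|Z_1\cdots Z_k\one-(p_1\cdots p_k)(Y)\one\|\le C\max_l\|Z_l\one-p_l(Y)\one\|.
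\end{equation}
Here $C$ depends on $R$, $\bar q$ and $\max_l\max_\X|p_l|$, but not on the
degrees of the $p_l$.

\medskip
\emph{Step 5: Comparison with the true solutions.} Write $f_i=A_ix+B_iv$ and
$g=A_0x$ with polynomial matrices. Evaluate these matrices along the solution of
\eqref{eq:window} starting from $y\in\X$, and solve
\[
  G_1(0)=I,\qquad \partial_sG_i=A_iG_i+B_iG_i(0),\qquad G_{i+1}(0)=A_0G_i(1).
\]
Then $\chi_i(s)=G_i(s,y)y$, and both $G_i$ and $\partial_sG_i$ are continuous on
$[0,1]\times\X$. For $\eta\in(0,1)$, choose polynomial matrices $G_i^\eta(s,y)$
that approximate $G_i$, together with its derivative in $s$, to within $\eta$.
The polynomials $P_i(s,y)=G_i^\eta(s,y)y$ are bounded on $[0,1]\times\X$,
uniformly in $\eta$. They satisfy the flow, jump and initial conditions in
\eqref{eq:window} up to residuals of the form $\mathcal E(s,y)y$, where
$\mathcal E$ is a polynomial matrix that is $O(\eta)$ on $[0,1]\times\X$.

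By \eqref{eq:spec}, the vectors $\mathcal E(s,Y)Y\one$ are $O(\eta)$. By
\eqref{eq:opode} and \eqref{eq:compare}, the errors
$e_i(s)=u_i(s)-P_i(s,Y)\one$ therefore satisfy
\[
  \|e_1(0)\|\le C\eta,\qquad
  \|e_i'(s)\|\le C\big(\|e_i(s)\|+\|e_i(0)\|+\eta\big),\qquad
  \|e_{i+1}(0)\|\le C\big(\|e_i(1)\|+\eta\big),
\]
with $C$ independent of $\eta$. Gronwall's inequality gives $e_M(1)=O(\eta)$.

Write $Q=\sum_lp_l\tilde p_l$, where $p_l$ and $\tilde p_l$ are polynomials in
$(y,w)$ of degree at most $\bar q$ with no constant term. Each of them has the
form $\alpha(y,w)y+\beta(y,w)w$ for polynomial row vectors $\alpha,\beta$.
Substituting $w=G_M(1,y)y$ thus produces a continuous matrix function $S$ on $\X$
such that
\begin{equation}\label{eq:S}
  y^{\top}S(y)y=Q(y,\chi_M(1))\ge3\eps|y|^2 .
\end{equation}
The same substitution with $G_M^\eta$ produces polynomial matrices $S^\eta$ that
converge to $S$ uniformly on $\X$. Let $\nu$ be the positive semidefinite matrix
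measure on $\X$ that the spectral theorem defines through
$\int p\,d\nu_{ab}=\langle p(Y)Y_a\one,Y_b\one\rangle$. By \eqref{eq:contra},
$\tr\nu$ is a probability measure. Since $\Ll(Q)=\sum_l\langle p_l,\tilde
p_l\rangle$, the estimate \eqref{eq:compare} gives
$\Ll(Q)=\int\tr(S^\eta d\nu)+O(\eta)$. Letting $\eta\to0$, we obtain
\[
  \Ll(Q)=\int_\X\tr(S\,d\nu).
\]

The identities $Y_cY_a\one=Y_aY_c\one$ give $y_c\,d\nu_{ab}=y_a\,d\nu_{cb}$.
Using them twice yields $|y|^2d\nu=yy^\top d(\tr\nu)$. By \eqref{eq:S}, the
integral over $\X\setminus\{0\}$ is therefore at least
$3\eps\tr\nu(\X\setminus\{0\})$. Since $0$ is interior to $\X$, \eqref{eq:S} also
implies $v^\top S(0)v\ge3\eps|v|^2$ for all $v\in\R^n$. The contribution of the
origin is thus at least $3\eps\tr\nu(\{0\})$. Hence $\Ll(Q)\ge3\eps$, which
contradicts \eqref{eq:contra}. This proves \eqref{eq:static}, and statement (c)
follows.

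\medskip
\textbf{Proof of (a) $\Rightarrow$ (b).} No assumption on the leading form is
made here. We show that \eqref{eq:static} holds with $D=2N+2\bar q$ for all large
$N$ and all $\theta\in\Theta$. Step 1 then gives $\LF(Q,R,N,D)$ for these $N$. If
the assertion fails for infinitely many $N$, the construction of Step 2 defines
$\Ll$ in all degrees, and the $X_{ia}(s)$ are commuting bounded operators on the
whole space $\R\one\oplus H$. Step 3 and Lemma~\ref{lem:alg} are then unnecessary,
because we can take $K=K'=\R\one\oplus H$. The remainder of Steps 4 and 5 gives
the same contradiction. \qed

\begin{thebibliography}{99}

\bibitem{AeP} D.~Aeyels and J.~Peuteman, ``A new asymptotic stability criterion
for nonlinear time-variant differential equations,'' \emph{IEEE Trans. Automat.
Control}, vol.~43, 1998.

\bibitem{AP11} A.~A. Ahmadi and P.~A. Parrilo, ``On higher order derivatives of
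Lyapunov functions,'' in \emph{Proc. American Control Conference}, 2011.

\bibitem{AP13} A.~A. Ahmadi and P.~A. Parrilo, ``Stability of polynomial
differential equations: complexity and converse Lyapunov questions,''
arXiv:1308.6833, 2013.

\bibitem{BR} A.~Bacciotti and L.~Rosier, \emph{Liapunov Functions and Stability
in Control Theory}, 2nd ed. Springer, 2005.

\bibitem{Berkholz} C.~Berkholz, ``The relation between polynomial calculus,
Sherali--Adams, and sum-of-squares proofs,'' in \emph{Proc. STACS}, 2018.

\bibitem{BS12} C.~Briat and A.~Seuret, ``A looped-functional approach for robust
stability analysis of linear impulsive systems,'' \emph{Systems \& Control
Letters}, vol.~61, 2012.

\bibitem{BS14} C.~Briat and A.~Seuret, ``On the necessity of looped-functionals
arising in the analysis of pseudo-periodic, sampled-data and hybrid systems,''
arXiv:1407.8383, 2014.

\bibitem{Butz} A.~R. Butz, ``Higher order derivatives of Liapunov functions,''
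\emph{IEEE Trans. Automat. Control}, vol.~14, 1969.

\bibitem{CF} R.~E. Curto and L.~A. Fialkow, ``Solution of the truncated complex
moment problem for flat data,'' \emph{Mem. Amer. Math. Soc.}, vol.~119, 1996.

\bibitem{GGLW} R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth, ``An
alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Systems
\& Control Letters}, vol.~70, 2014.

\bibitem{Grigoriev} D.~Grigoriev, ``Complexity of Positivstellensatz proofs for
the knapsack,'' \emph{Computational Complexity}, vol.~10, 2001.

\bibitem{Journe} J.-L. Journ\'e, ``A regularity lemma for functions of several
variables,'' \emph{Rev. Mat. Iberoamericana}, vol.~4, 1988.

\bibitem{Laurent} M.~Laurent, ``Lower bound for the number of iterations in
semidefinite hierarchies for the cut polytope,'' \emph{Math. Oper. Res.},
vol.~28, 2003.

\bibitem{Motzkin} T.~S. Motzkin, ``The arithmetic-geometric inequality,'' in
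\emph{Inequalities}. Academic Press, 1967.

\bibitem{PP} M.~M. Peet and A.~Papachristodoulou, ``A converse sum of squares
Lyapunov result with a degree bound,'' \emph{IEEE Trans. Automat. Control},
vol.~57, 2012.

\bibitem{PS} M.~M. Peet and A.~Seuret, ``Global stability analysis of nonlinear
sampled-data systems using convex methods,'' in \emph{Delay Systems: From Theory
to Numerics and Applications}. Springer, 2014.

\bibitem{Putinar} M.~Putinar, ``Positive polynomials on compact semi-algebraic
sets,'' \emph{Indiana Univ. Math. J.}, vol.~42, 1993.

\bibitem{Scheiderer} C.~Scheiderer, ``Non-existence of degree bounds for weighted
sums of squares representations,'' \emph{J. Complexity}, vol.~21, 2005.

\bibitem{Seuret} A.~Seuret, ``A novel stability analysis of linear systems under
asynchronous samplings,'' \emph{Automatica}, vol.~48, 2012.

\bibitem{Takens} F.~Takens, ``Detecting strange attractors in turbulence,'' in
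\emph{Dynamical Systems and Turbulence}, Lecture Notes in Math. 898. Springer,
1981.

\bibitem{ZZG} Y.~Zhao, T.~Zhao, and T.~Gan, ``Limits of polynomial converse
Lyapunov theory: global nonexistence and exponential degree complexity,''
arXiv:2612.03890, 2026.

\end{thebibliography}

\end{document}
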